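# EMPTY SPACE FUNCTIONS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions can be the empty space function $F$ of a stationary point process. Write $1-F=S(v)$, where $v$ is the mean number of points in the test ball. We prove that a function satisfying $S(v)=1-v+O(v^2)$ at the origin occurs in every dimension, or as a limit when the dimension tends to infinity, if and only if it is completely monotone. Only stationarity and finite intensity are required of the processes. Under the same condition, $S$ determines the limiting joint law of the distances from a fixed location to all nearby points, and this law is mixed Poisson. Complete monotonicity of the limit also holds if the condition at the origin is replaced by uniform bounds on the fourth moments of counts in balls. Whether both conditions can be omitted is left open.

*Key words and phrases*: Area-interaction process, complete monotonicity, decorrelation, empty space function, high dimension, $K$-function, mixed Poisson process, random lattice, realisability, Schoenberg's theorem.

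## 1. Introduction

The empty space function $F(r)=\mathbb{P}\{X\cap B(0,r)\neq\emptyset\}$ is one of the standard summaries of a stationary point process $X$ in $\mathbb{R}^d$. Baddeley and Van Lieshout (1995) made it the basis of a class of models. Their area-interaction process, and its generalisation with density proportional to

$$\exp\Big(-\int_A f(d(\boldsymbol{x},u))\,du\Big),$$

have the number of points and the empirical $F$ as sufficient statistics. The models were intended to cover a wide range of clustered and ordered patterns. This leads to a question which does not depend on any model: what is the range of $F$ itself?

Let $\lambda$ be the intensity and $m$ Lebesgue measure, and put

$$S(v)=1-F(r),\qquad v=\lambda\, m(B(0,r)). \tag{1.1}$$

A Poisson process has $S(v)=e^{-v}$. In every dimension $S$ is convex and decreasing, with $S(0)=1$ and $S'(0)=-1$, because Voronoi cells are star-shaped (cf. Kneser (1951), Last and Schassberger (1998)). On the line there are no further constraints, as one sees by mixing lattices. For $d\ge2$ the question contains the packing and covering problems for spheres, and no description is known. Lachièze-Rey and Molchanov (2015) discuss realisability of contact distributions in general terms.

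In this paper we show that the answer becomes simple again as $d\to\infty$. *A function with $S(v)=1-v+O(v^2)$ at the origin is the empty space function, in the scale* (1.1), *of some stationary process in every dimension if and only if*

$$S(v)=\mathbb{E}\,e^{-\Lambda v} \tag{1.2}$$

*for a random variable $\Lambda\ge0$.* The same holds for functions that are only approached as $d\to\infty$. This is the counterpart for empty space functions of the theorem of Schoenberg (1938) on isotropic covariance functions. The hypothesis concerns the function $S$ alone. The processes may be lattices, hard core processes or anything else stationary.

We also prove that such an $S$ determines the limiting joint law of the first, second and all further contact distances. In particular, if $F$ is asymptotically that of a Poisson process, then so are the counts in concentric balls. A second theorem gives (1.2) for every limit $S$, with no condition at the origin, provided the fourth moments of the counts in balls are bounded uniformly in $d$.

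Formula (1.2) implies $S(v)\ge e^{-v}$, the inequality at issue in the partial covering problem of Erdős *et al.* (1964); see Hoehner and Kur (2026). But it is far more restrictive than that inequality. For $0<\varepsilon\le1/2$ the function $S(v)=e^{-v}(1+\varepsilon v^2)$ is the empty space function of a slightly clustered process on the line. Its $k$-th derivative at $v=k$ has the wrong sign when $k>1/\varepsilon$. It therefore occurs in only finitely many dimensions.

Torquato and Stillinger (2006) proposed the principle that unconstrained correlations disappear in high dimensions. Results of this kind are known for particular models, such as random lattices (Rogers (1956), Södergren (2011)) and determinantal processes (Torquato *et al.* (2008), Baccelli and O'Reilly (2018)). Our theorems give a version of the principle in which no model is specified.

The method is to move the test location by a distance of order $1/d$. This acts on the contact distances much like the dynamics studied by Liggett (1978), Ruzmaikina and Aizenman (2005) and Arguin and Aizenman (2009). Lemma 2.2 is in the spirit of the positivity principle of Talagrand (2003). The main task is to show that distinct neighbours of the test location lie in orthogonal directions.

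The paper is organised as follows. Section 2 sets up the change of location and excludes obtuse angles. In Section 3 we show that orthogonality forces a mixed Poisson limit. Section 4 contains the characterisation theorem, and Section 5 the theorem under moment bounds. Section 6 treats the $K$-function, random lattices and area-interaction processes.

## 2. The view from a fixed location

### 2.1 *Preliminaries*

Throughout, $X=X_d$ is a simple stationary point process in $\mathbb{R}^d$ with intensity $0<\lambda<\infty$. It need not be ergodic or isotropic, and may be empty with positive probability. The dimension tends to infinity through an arbitrary infinite set of integers. Since (1.1) is invariant under scaling, we assume $\lambda\, m(B(0,1))=1$.

The *distance process* is $\Xi_d=\{\|x\|^d:x\in X_d\}$. It is a point process on $[0,\infty)$ whose intensity measure is Lebesgue measure. Hence the sequence $(\Xi_d)$ is tight and the functions $S_d$ are 1-Lipschitz. Writing $n(v)=n_d(v)$ for the number of points of $\Xi_d$ in $[0,v]$, we have $S_d(v)=\mathbb{P}\{n(v)=0\}$ and

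$$S_d(v)-1+v=\mathbb{E}\,(n(v)-1)_+ . \tag{2.1}$$

The *mixed Poisson process directed by* $\Lambda$ is, given $\Lambda$, a homogeneous Poisson process of rate $\Lambda$. By Bernstein's theorem, the functions (1.2) are exactly the continuous, completely monotone functions on $[0,\infty)$ with $S(0)=1$.

### 2.2 *Levels and overlaps*

DEFINITION 1. The *level* of a point $x$ at the location $u$, and the *overlap* of two points $x,y$, are

$$t_x(u)=\tfrac d2\big(\|x-u\|^2-1\big),\qquad q(x,y)=1-\tfrac12\|x-y\|^2 .$$

We write $t_x=t_x(0)$. Let $N_u(s)$ be the number of points of $X$ with $t_x(u)\le s$, and $N(s)=N_0(s)$. Then

$$\mathbb{E}N(s)=(1+2s/d)_+^{d/2}\le e^s . \tag{2.2}$$

In particular, a level below $-M$ is present with probability at most $e^{-M}$. For bounded levels $\|x\|^d=e^{t_x}(1+o(1))$. Moreover

$$\langle x-u,y-u\rangle=q(x,y)+\frac{t_x(u)+t_y(u)}{d}. \tag{2.3}$$

Thus for points of bounded level the overlap is, up to $O(1/d)$, the cosine of the angle they subtend at $u$.

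### 2.3 *Moving the location*

For points $x_1,\dots,x_k$ and $a\in\mathbb{R}^k$ define

$$u_a=u+\frac1d\sum_{i=1}^k a_i(u-x_i).$$

Write $\mathbf{1}\cdot a=\sum a_i$. Sums over $\boldsymbol{x}$ run over all ordered $k$-tuples of points of $X$, repetitions allowed.

LEMMA 2.1. *Let $g(\boldsymbol{x};u)\ge0$ be a measurable function of $X$, $\boldsymbol{x}$ and $u$, unchanged when all three are translated together. Let $a=a(\boldsymbol{x})$ be measurable, bounded and translation invariant. Then for $d>\sup\|a\|_1$*

$$\mathbb{E}\sum_{\boldsymbol{x}}g(\boldsymbol{x};0)=\mathbb{E}\sum_{\boldsymbol{x}}\Big(1+\frac{\mathbf{1}\cdot a}{d}\Big)^{d}g(\boldsymbol{x};0_a). \tag{2.4}$$

PROOF. By the Campbell-Mecke formula applied to $x_1$, the left side equals

$$\lambda\,\mathbb{E}^0\sum_{x_2,\dots,x_k}\int g(0,x_2,\dots,x_k;u)\,du,$$

where $\mathbb{E}^0$ is the Palm expectation. The right side has the corresponding form. For fixed $\boldsymbol{x}$ the map $u\mapsto u_a$ is affine with Jacobian $(1+\mathbf{1}\cdot a/d)^d$, so the two integrals agree. □

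Suppose that $a$ and the levels of $x_1,\dots,x_k$ are bounded. Expanding $\|y-0_a\|^2$ and using (2.3) gives, uniformly over points $y$ of bounded level,

$$t_y(0_a)=t_y+\sum_i a_i\,q(y,x_i)+O(1/d). \tag{2.5}$$

Also $\|0_a\|\le(\|a\|_1+o(1))/d$. Hence a point whose level is at most $K$ at one of the locations $0$, $0_a$ has level at most $K+\|a\|_1+o(1)$ at the other.

The inverse of $u\mapsto u_a$ is a map of the same kind, with coefficients $-a/(1+\mathbf{1}\cdot a/d)$. So in these statements it is enough that the levels be bounded at either one of the two locations.

### 2.4 *Obtuse angles*

The next lemma needs no assumption beyond those of Subsection 2.1.

LEMMA 2.2. *For every $L$ and $\varepsilon\in(0,1)$, the probability that $X_d$ has two points with $t_x,t_y\le L$ and $q(x,y)\le-\varepsilon$ tends to zero.*

PROOF. Fix $\tau>0$ and let $u=\sqrt{2\tau}\,G/d$, where $G$ is a standard Gaussian vector independent of $X$. By stationarity we may bound the probability of the event at $u$ in place of $0$. We have

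$$t_x(u)=t_x-\sqrt{2\tau}\,\langle x,G\rangle+\tau\|G\|^2/d .$$

The event $D=\{\|G\|^2\ge(1-\varepsilon/4)d\}$ has probability tending to one. If $D$ holds and $t_x(u),t_y(u)\le L$, then

$$\sqrt{2\tau}\,\langle x+y,G\rangle\ge t_x+t_y+2\tau(1-\varepsilon/4)-2L .$$

By (2.3), $\|x+y\|^2=2+2q(x,y)+4(t_x+t_y)/d$. Apply the exponential Chebyshev inequality with parameter $b=1+\varepsilon/2$. If $q(x,y)\le-\varepsilon$, the conditional probability of the last display given $X$ is at most

$$\exp\big\{2bL-b_d(t_x+t_y)+2b\tau\,[\,b(1-\varepsilon)-1+\varepsilon/4\,]\big\}\le e^{2bL-\varepsilon\tau/2}\,e^{-b_d(t_x+t_y)},$$

where $b_d=b-4b^2\tau/d$. For large $d$ we have $1+\varepsilon/4\le b_d\le b$.

Put $Z=\sum_x\max\{e^{-bt_x},e^{-(1+\varepsilon/4)t_x}\}$. By (2.2), the terms with $t_x>-M$ have a sum whose mean is bounded uniformly in $d$. Other terms are present with probability at most $e^{-M}$. So the laws of $Z$ are tight. Summing over pairs, the probability in the lemma is at most

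$$\mathbb{P}\{Z>z\}+\mathbb{P}(D^c)+z^2e^{2bL-\varepsilon\tau/2}.$$

Let $d$, $\tau$ and $z$ tend to infinity in this order. □

## 3. Mixed Poisson limits

DEFINITION 2. Let $\mathcal{G}(K,\varepsilon)$ be the event that any two points of level at most $K$ satisfy $|q|\le\varepsilon$ or $q\ge1-\varepsilon$. The sequence $(X_d)$ is *decorrelated* if $\mathbb{P}(\mathcal{G}(K,\varepsilon))\to1$ for all $K$ and all $\varepsilon>0$.

On $\mathcal{G}(K,\varepsilon)$ with $\varepsilon<1/8$, the triangle inequality shows that $q>1/2$ is an equivalence relation on the points of level at most $K$. We call its classes *clusters*.

Call $x$ a *leader* if no point $y$ with $q(x,y)>1/2$ is closer to the origin. Ties have probability zero, by stationarity. The point nearest to the origin is always a leader.

THEOREM 3.1. *Let $(X_d)$ be decorrelated. Then every subsequential limit in distribution of $\{\|x\|^d: x\text{ is a leader}\}$ is a mixed Poisson process, directed by some $\Lambda$ with $\mathbb{E}\Lambda\le1$. Along such a subsequence $S_d(v)\to\mathbb{E}e^{-\Lambda v}$ for all $v$.*

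PROOF. Let $\Pi_d$ be the process of levels of the leaders, and let $\Pi$ be its limit on $\mathbb{R}$ along the subsequence. By (2.2) no points escape to $-\infty$, and the intensity measure of $\Pi$ is at most $e^t\,dt$.

Let $f,h\ge0$ be continuous with compact support, and put

$$A_f(\Pi)=\sum_{t\in\Pi}f(t)\exp\Big(-\sum_{t'\in\Pi\setminus\{t\}}h(t')\Big).$$

This is a continuous function of $\Pi$. We claim that for every real $a$

$$\mathbb{E}A_f(\Pi)\ge e^{a}\,\mathbb{E}A_{f(\cdot+a)}(\Pi). \tag{3.1}$$

Choose $L$ so that $f$, $f(\cdot+a)$ and $h$ vanish outside $[-L,L]$. The identity of a leader may change under a small move, so we spread its weight over its cluster. At a location $u$ define

$$\ell_x=\min\{t_y(u):q(x,y)>\tfrac12\},\qquad w_x=\frac{(1+\ell_x-t_x(u))_+}{\sum_{y:\,q(x,y)>1/2}(1+\ell_x-t_y(u))_+}.$$

The denominator is at least 1. For $M>0$ let

$$g(x;u)=w_x f(\ell_x)\exp\Big(-\sum_{y:\,q(x,y)\le1/2}w_y\,h(\ell_y)\Big)\mathbf{1}\{N_u(L+1)\le M\}.$$

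Only points of level at most $L+1$ at $u$ enter this expression. We evaluate both sides of (2.4), with $k=1$.

For the left side, $\sum_xg(x;0)\le M\|f\|_\infty$ always. On $\mathcal{G}(L+1,\varepsilon)$, the number $\ell_x$ is the level of the leader of the cluster of $x$, and the weights in each contributing cluster add up to one. There $\sum_xg(x;0)\le A_f(\Pi_d)$. Hence the upper limit of the left side is at most $\mathbb{E}A_f(\Pi)$.

For the right side, put $K=L+|a|+2$ and

$$\mathcal{E}=\mathcal{G}(K,\varepsilon)\cap\{N(K)\le M\}\cap\{N(-M)=0\}.$$

Suppose $\mathcal{E}$ holds and $t_x\le K$, and move from $0$ to $0_a=-ax/d$.

- Points of level above $K$ have level above $L+3/2$ after the move, when $d$ is large. They play no part, and the indicator in $g$ equals one.
- By (2.5), levels in the cluster of $x$ change by $a+O(\varepsilon|a|)+O(1/d)$.
- By (2.5), levels in the other clusters change by $O(\varepsilon|a|)+O(1/d)$.

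Now $g$ is a uniformly continuous function of the levels of at most $M$ points. Therefore on $\mathcal{E}$

$$\sum_xg(x;0_a)\ge A_{f(\cdot+a)}(\Pi_d)-\omega,$$

where $\omega$ is deterministic and tends to zero as $d\to\infty$ and then $\varepsilon\to0$. Also $\mathbb{P}(\mathcal{E}^c)\le e^K/M+e^{-M}+o(1)$.

Truncate $A_{f(\cdot+a)}$ at a constant. Let $d\to\infty$, $\varepsilon\to0$ and $M\to\infty$, and finally remove the truncation. This proves (3.1).

Applying (3.1) to $f(\cdot+a)$ and $-a$ shows that it is an equality. So for each $h$ the measure $f\mapsto\mathbb{E}A_f(\Pi)$ is a multiple of $e^t\,dt$. In the variable $v=e^t$, this says that the reduced Campbell measure of the limit is the product of Lebesgue measure and a measure on configurations.

That property is known to lead to mixed Poisson processes (Kallenberg (1973)); we recall why. Let $n_V$ be the number of points in $(0,V)$. On $\{n_V=n\}$, list the points in random order. Their law on $(0,V)^n$ is symmetric, and it is a product with Lebesgue measure in the first coordinate. Hence it is uniform.

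The variables $n_V/V$ have mean at most 1. Along some sequence $V\to\infty$ they converge in law to a variable $\Lambda$ with $\mathbb{E}\Lambda\le1$. For continuous $h\ge0$ with compact support in $(0,\infty)$, the Laplace functional of the limit process is then

$$\lim_{V}\,\mathbb{E}\Big(1-\frac1V\int(1-e^{-h})\Big)^{n_V}=\mathbb{E}\exp\Big(-\Lambda\int(1-e^{-h})\Big).$$

This is the Laplace functional of the mixed Poisson process. The last assertion follows because the nearest point is a leader. □

## 4. Characterisation of empty space functions

### 4.1 *Acute angles*

Suppose two neighbours of the origin subtend an acute angle. Moving towards both of them, we reach locations very close to two points at once, and by (2.1) such locations are visible in $S$ near the origin. The next lemma makes this precise.

LEMMA 4.1. *Suppose that $S_d\to S$ pointwise and that*

$$S(v)=1-v+O(v^\alpha)\quad\text{as }v\downarrow0,\quad\text{for every }\alpha<2. \tag{4.1}$$

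*Then for every $L$ and $\varepsilon\in(0,1)$, the probability that $X_d$ has two distinct points with levels in $[-L,L]$ and overlap at least $\varepsilon$ tends to zero.*

PROOF. Fix $M$ and $s>0$. Let $g(x,y;u)$ be the indicator of the event

$$x\ne y,\qquad q(x,y)\ge\varepsilon,\qquad |t_x(u)|,|t_y(u)|\le L,\qquad N_u(L+1)\le M .$$

By (2.2), the probability in the lemma is at most $e^{L+1}/M+\mathbb{E}\sum g(x,y;0)$.

Apply Lemma 2.1 with $a_1=a_2=s/(1+q(x,y))$ when $q(x,y)\ge\varepsilon$, and $a=0$ otherwise. This gives

$$\mathbb{E}\sum_{x,y}g(x,y;0)\le e^{2s/(1+\varepsilon)}\,\mathbb{E}\sum_{x,y}g(x,y;0_a). \tag{4.2}$$

Call $(x,y)$ *active* if $g(x,y;0_a)=1$. By (2.5) the move raises the levels of both $x$ and $y$ by $s+o(1)$. So the points of an active pair have bounded levels at the origin, and these are at most $L-s+o(1)$.

We claim that for large $d$ a given $x$ is the first member of at most $M$ active pairs. Let these be $(x,y_1),\dots,(x,y_j)$, numbered so that $q(x,y_1)$ is the largest overlap. Consider the location $0_a$ belonging to the pair $(x,y_1)$. By (2.5), the level of $y_i$ at that location is at most

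$$L-s+s\,\frac{q(y_i,x)+q(y_i,y_1)}{1+q(x,y_1)}+o(1)\le L+o(1),$$

because $q(y_i,x)\le q(x,y_1)$ and $q(y_i,y_1)\le1$. Since $(x,y_1)$ is active, at most $M$ points have level $\le L+1$ there. So $j\le M$, as claimed.

With $N'=N(L-s+1)$, the number of active pairs is therefore at most

$$M\,N'\,\mathbf{1}\{N'\ge2\}\le2M\,(N'-1)_+ .$$

By (2.1), (2.2) and the Lipschitz property, $\mathbb{E}(N'-1)_+\to S(v)-1+v$ with $v=e^{L-s+1}$. So the upper limit of (4.2) is at most

$$2M\,e^{2s/(1+\varepsilon)}\,\big(S(v)-1+v\big).$$

Take $\alpha>2/(1+\varepsilon)$ in (4.1). The bound then tends to zero as $s\to\infty$. Finally let $M\to\infty$. □

### 4.2 *The main theorem*

THEOREM 4.1. *Let $X_d$ be stationary point processes in $\mathbb{R}^d$ of finite positive intensity. Suppose that $S_d\to S$ pointwise and that $S$ satisfies* (4.1). *Then:*

(a) *$S(v)=\mathbb{E}e^{-\Lambda v}$ for a random variable $\Lambda\ge0$ with mean 1;*

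(b) *$\Xi_d$ converges in distribution to the mixed Poisson process directed by $\Lambda$;*

(c) *for every $V$ and $\varepsilon>0$, with probability tending to one, any two distinct points with $\|x\|^d,\|y\|^d\le V$ satisfy $|\langle x,y\rangle|\le\varepsilon\|x\|\|y\|$.*

PROOF. Part (c) follows from Lemmas 2.2 and 4.1 together with (2.2) and (2.3). Hence the sequence is decorrelated, and with probability tending to one every point with $\|x\|^d\le V$ is a leader.

By Theorem 3.1, every subsequential limit of $\Xi_d$ is mixed Poisson, and its directing variable has Laplace transform $S$. This determines the law of $\Lambda$, so the whole sequence converges. Finally $\mathbb{E}\Lambda=-S'(0)=1$. □

THEOREM 4.2. *For a function $S$ on $[0,\infty)$ satisfying* (4.1), *the following are equivalent.*

(i) *For every $d$, some stationary point process in $\mathbb{R}^d$ has empty space function $S$ in the scale* (1.1).

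(ii) *$S$ is a pointwise limit of such functions as $d\to\infty$.*

(iii) *$S(v)=\mathbb{E}e^{-\Lambda v}$ for a random variable $\Lambda\ge0$.*

PROOF. Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 4.1. If (iii) holds, then $\mathbb{E}\Lambda=1$ by (4.1). The mixed Poisson process in $\mathbb{R}^d$ directed by $\Lambda$ then has intensity 1 and empty space function $S$. □

Every empty space function satisfies $S(v)=1-v+o(v)$. So in (i) the condition (4.1) is purely one of smoothness. It holds whenever $S$ is twice differentiable at $0$.

The approximation is uniform over processes in the following sense.

COROLLARY 4.1. *Given $C$, $V$ and $\varepsilon>0$, there is $d_0$ with the following property. If $d\ge d_0$ and a stationary process in $\mathbb{R}^d$ has $S_d(v)\le1-v+Cv^2$ for $0\le v\le1$, then $S_d$ is within $\varepsilon$ of a function of the form* (1.2) *on $[0,V]$.*

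PROOF. Otherwise there is a sequence of counterexamples with $d\to\infty$. Their functions $S_d$ are 1-Lipschitz, so a subsequence converges locally uniformly. The limit satisfies (4.1), which contradicts Theorem 4.1. □

## 5. Moderately clustered patterns

We now drop (4.1) and assume instead that

$$\sup_d\,\mathbb{E}\,n_d(v)^4<\infty\qquad\text{for every }v. \tag{5.1}$$

This allows tight clusters of points, for which (4.1) and Theorem 4.1(b) fail. We shall show that a single acute angle would generate a configuration of four points with a negative partial correlation, and that this is impossible.

### 5.1 *Limiting moment measures*

For $k\le4$, let $\mu_k^d$ be the measure giving the expected number of $k$-tuples whose vector of levels $t$ and matrix of overlaps $Q$ fall in a given set. By (5.1) we may pass to a subsequence along which each $\mu_k^d$ converges vaguely to a measure $\mu_k$. Every set $\{\max t_i\le s\}$ has finite $\mu_k$-mass.

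By (2.3), $\mu_k$ is carried by pairs $(t,Q)$ in which $Q$ is the Gram matrix of unit vectors $e_1,\dots,e_k$. Let $\mathcal{Q}_k$ be the closure of the set of matrices appearing in the support of $\mu_k$. It is compact and invariant under permutations of the indices.

For a bounded continuous function $a(Q)$, put $T_a(t,Q)=(t+Qa(Q),Q)$. Apply (2.4) and (2.5) to continuous test functions of compact support and let $d\to\infty$. Since $T_a$ is a homeomorphism, we obtain for all Borel sets $E$

$$\mu_k(T_aE)=\int_E e^{\mathbf{1}\cdot a(Q)}\,d\mu_k . \tag{5.2}$$

### 5.2 *Partial correlations*

Let $k\in\{1,2\}$. Let $R$ be a nonsingular $k\times k$ correlation matrix, and let $p\in\mathbb{R}^k$ be such that

$$\sigma^2=1-p^{\mathsf T}R^{-1}p>0,\qquad b=1-p^{\mathsf T}R^{-1}\mathbf{1}>0 . \tag{5.3}$$

Write $(R,p)$ for the Gram matrix of $k$ *base* vectors with Gram matrix $R$, followed by one unit vector whose inner products with the base are $p$. Write $(R,p,c)$ for the matrix with two such further vectors, having partial correlation $c$ given the base. Their inner product is then $1-\sigma^2+c\sigma^2$.

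LEMMA 5.1. *Assume* (5.1) *and* (5.3).

(i) *If $c<0$, then $(R,p,c)\notin\mathcal{Q}_{k+2}$.*

(ii) *If $(R,p)\in\mathcal{Q}_{k+1}$, then $(R,p,0)\in\mathcal{Q}_{k+2}$.*

PROOF. Put $\eta=b/\sigma^2$ and let $\delta>0$ be small. Consider tuples whose base matrix is within $\delta$ of $R$ and whose further vectors have inner products with the base within $\delta$ of $p$. Terms $O(\delta)$ have constants depending only on $R$ and $p$. The constants $C,C'>0$ below do not depend on $s$.

For a $(k+2)$-tuple, let $e,e'$ be the components of the last two vectors orthogonal to the base, and let $c$ be the cosine between them. Given $\kappa\in\mathbb{R}$, choose $a(Q)$ with

$$\sum_i a_ie_i=\kappa\,(e+e')/\sigma^2 ,$$

taking the coefficients from the regression of the last two vectors on the base. Then $a$ is continuous, and it may be extended boundedly to all matrices. The map $T_a$ leaves the base levels fixed. It changes each of the last two levels by $\kappa(1+c+O(\delta))$, and $\mathbf{1}\cdot a=\kappa(2\eta+O(\delta))$.

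Similarly, for a $(k+1)$-tuple the choice $\kappa e/\sigma^2$ changes the last level by $\kappa(1+O(\delta))$, with $\mathbf{1}\cdot a=\kappa(\eta+O(\delta))$.

Take continuous cut-off functions with values in $[0,1]$ as follows.

- $\phi$ depends on the base. It is one when the base matrix is within $\delta/2$ of $R$ and the base levels lie in $[-L,L]$. It vanishes unless the matrix is within $\delta$ and the levels lie in $[-L-1,L+1]$.
- $\psi_s$ depends on one further point. It is one when its overlaps with the base are within $\delta/2$ of $p$ and its level lies in $[-s,s]$. It vanishes unless the overlaps are within $\delta$ and the level lies in $[-s-1,s+1]$.

Let $W_s$ be the image under $c$ of the measure $\phi\,\psi_s\psi_s'\,d\mu_{k+2}$, where the prime refers to the last point. It is a measure on $[-1,1]$.

We first bound $W_s$ from above. Let $c_0\ge0$. For tuples with $c\ge c_0$, a move with $\kappa=-(s+1)/(1+c_0-O(\delta))$ takes the last two levels below zero. The image lies in $\{\max t_i\le L+1\}$, which has finite mass. By (5.2),

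$$W_s([c_0,1])\le C\exp\Big\{s\Big(\frac{2\eta}{1+c_0}+O(\delta)\Big)\Big\}. \tag{5.10}$$

*Proof of* (i). Suppose $(R,p,c_1)\in\mathcal{Q}_{k+2}$ with $c_1<0$. For suitable $L$ there is a set of positive $\mu_{k+2}$-mass on which the overlaps with and within the base are within $\delta/2$ of $p$ and $R$, all levels lie in $[-L,L]$, and $c\le c_1/2$.

Move this set with $\kappa=(s-L)/(1+c_1/2+O(\delta))$. The last two levels remain in $[-s,s]$, so (5.2) gives

$$W_s([-1,c_1/2])\ge C'\exp\Big\{s\Big(\frac{2\eta}{1+c_1/2}-O(\delta)\Big)\Big\}.$$

Compare this with (5.10) for $c_0=0$. If $\delta$ is small enough, then $\int c\,dW_s<0$ for large $s$.

On the other hand, in $\mathbb{R}^d$ let $\nu_x$ be the unit vector along the component of $x$ orthogonal to the base points. By (2.3), $\int c\,dW_s$ is the limit of

$$\mathbb{E}\sum_{\text{bases}}\phi\,\Big\|\sum_x\psi_s\,\nu_x\Big\|^2\ \ge0 .$$

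This is a contradiction.

*Proof of* (ii). For suitable $L$ there is a set of positive $\mu_{k+1}$-mass on which the matrix is within $\delta/2$ of $(R,p)$ and the levels lie in $[-L,L]$. Moving it with $\kappa=(s-L)/(1+O(\delta))$ gives

$$\int\phi\,\psi_s\,d\mu_{k+1}\ge C'e^{s(\eta-O(\delta))}.$$

The Cauchy-Schwarz inequality for the sum over bases holds for each $d$ and passes to the limit:

$$\Big(\int\phi\,\psi_s\,d\mu_{k+1}\Big)^2\le\int\phi\,d\mu_k\;\cdot\;W_s([-1,1]).$$

So the total mass of $W_s$ grows at least like $e^{s(2\eta-O(\delta))}$.

Fix $\varepsilon>0$. If $\delta$ is small enough, (5.10) with $c_0=\varepsilon$ shows that $W_s([-1,\varepsilon))>0$ for large $s$. Let $\delta\to0$ and then $\varepsilon\to0$. By compactness, $(R,p,c)\in\mathcal{Q}_{k+2}$ for some $c\le0$, and $c=0$ by (i). □

THEOREM 5.1. *Let $X_d$ be stationary point processes satisfying* (5.1). *Then $(X_d)$ is decorrelated. Consequently every pointwise limit of the functions $S_d$ has the form $\mathbb{E}e^{-\Lambda v}$, with $\Lambda\ge0$ and $\mathbb{E}\Lambda\le1$.*

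PROOF. Work along any subsequence as in Subsection 5.1. Suppose that a matrix in $\mathcal{Q}_2$ has off-diagonal entry $q\in(0,1)$. We apply Lemma 5.1 three times.

First take a single base point $y$, with $p=q$. Then $\sigma^2=1-q^2$ and $b=1-q$. By part (ii), $\mathcal{Q}_3$ contains a triple $y,x,x'$ in which $x$ and $x'$ both have overlap $q$ with $y$ and overlap $q^2$ with each other.

Next take the base $(x,x')$, with $p=(q,q)$. Then

$$\sigma^2=\frac{1-q^2}{1+q^2}>0,\qquad b=\frac{(1-q)^2}{1+q^2}>0 .$$

By part (ii), $\mathcal{Q}_4$ contains a quadruple $x,x',y,y'$ in which each of $y,y'$ has overlap $q$ with each of $x,x'$. The overlap of $y$ and $y'$ is

$$\rho=\frac{2q^2}{1+q^2}<1 .$$

Finally view this quadruple from the base $(y,y')$, again with $p=(q,q)$. Now

$$\sigma^2=1-\frac{2q^2}{1+\rho}=\frac{(1-q^2)(1+2q^2)}{1+3q^2}>0,\qquad b=1-\frac{2q}{1+\rho}=\frac{(1-q)(1-q+2q^2)}{1+3q^2}>0 .$$

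The partial covariance of $x$ and $x'$ given this base is $q^2-2q^2/(1+\rho)$. It is negative because $\rho<1$. This contradicts part (i).

Hence $\mu_2$ gives no mass to overlaps in $(0,1)$. So the expected number of pairs with levels in $[-L,L]$ and overlap in $[\varepsilon,1-\varepsilon]$ tends to zero. Together with Lemma 2.2 and (2.2), this shows that the sequence is decorrelated. Theorem 3.1 completes the proof. □

The case $\mathbb{E}\Lambda<1$ does occur. If each point of a Poisson process is replaced by two points at distance $o(1/d)$, then $S_d(v)\to e^{-v/2}$.

## 6. Applications

### 6.1 *The $K$-function*

In the plane a process can have the Poisson $K$-function and yet be visibly different from a Poisson process (Baddeley and Silverman (1984)). In high dimensions the contact distances cannot reveal the difference. The same is true of any process which the $K$-function classifies as regular.

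COROLLARY 6.1. *If the $K$-function of $X_d$ satisfies $K_d(t)\le m(B(0,t))$ for all $t$, then $\Xi_d$ converges in distribution to the unit rate Poisson process.*

PROOF. Let $B$ be the ball with $\lambda m(B)=v$. The factorial moment $\mathbb{E}\,n(v)(n(v)-1)$ is $\lambda^2$ times the integral of $m(B\cap(B+z))$, regarded as a function of $t=\|z\|$, with respect to $dK_d(t)$. The integrand is decreasing, so the moment is at most its Poisson value $v^2$.

By (2.1), $S_d(v)\le1-v+v^2/2$. So Theorem 4.1 applies to every subsequential limit, and gives $\mathbb{E}\Lambda=1$. Fatou's lemma gives $\mathbb{E}\Lambda^2\le1$. Hence $\Lambda=1$. □

This covers all stationary determinantal processes at once.

### 6.2 *Lattices*

Let $\mathcal{L}_d$ be any random lattice of covolume one for which the mean value formula of Siegel (1945) holds:

$$\mathbb{E}\sum_{z\in\mathcal{L}_d\setminus\{0\}}f(z)=\int f\qquad\text{for all measurable }f\ge0 .$$

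Let $X_d$ be $\mathcal{L}_d$ with a uniform random shift. The next result concerns individual lattices, and needs none of the higher moment formulae used by Rogers (1956) and Södergren (2011).

COROLLARY 6.2. *For every bounded continuous functional $H$, the conditional expectation $\mathbb{E}[H(\Xi_d)\mid\mathcal{L}_d]$ converges in probability to the expectation of $H$ for the unit rate Poisson process.*

PROOF. Siegel's formula says that $X_d$ has the Poisson $K$-function. By Corollary 6.1, $\Xi_d$ has a Poisson limit.

Suppose that along a subsequence the conditional expectation exceeds the Poisson value by a fixed amount, on events of probability at least $\pi>0$. Condition on these events. The resulting processes are stationary, have the same intensity, and satisfy $\mathbb{E}\,n(v)(n(v)-1)\le v^2/\pi$.

By Theorem 4.1, a further subsequence of their distance processes has a mixed Poisson limit. The law of this limit is at most $1/\pi$ times the Poisson law, so its directing variable equals 1. This contradicts the choice of the events. The same argument applies to $-H$. □

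### 6.3 *Area-interaction processes*

A stationary area-interaction process with parameters $\beta,\gamma,r$ has conditional intensity at most

$$\beta^*=\beta\max\{1,\gamma^{-m(B(0,r))}\}.$$

We allow all three parameters to depend on $d$. For this class orthogonality can be checked directly.

COROLLARY 6.3. *If $\log(\beta^*/\lambda)=o(d)$, then every subsequential limit of $\Xi_d$ is a mixed Poisson process.*

PROOF. The second order product density is at most $(\beta^*)^2$. Two independent uniform directions have cosine above $\varepsilon/2$ with probability at most $e^{-d\varepsilon^2/8}$. So for large $d$ the expected number of pairs of distinct points with levels in $[-L,L]$ and overlap at least $\varepsilon$ is at most

$$(\beta^*/\lambda)^2e^{2L-d\varepsilon^2/8},$$

which tends to zero. Now apply Lemma 2.2 and Theorem 3.1. □

The corollary includes the ordered case $\gamma<1$. In this range of parameters, therefore, none of the order is visible in the limiting empty space function.

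## 7. Final remarks

Our results fall short of describing all limits of empty space functions. We do not know whether (1.2) holds when (4.1) and (5.1) both fail. By Lemma 2.2 and Theorem 3.1, a counterexample would need neighbours of a fixed location to subtend, with probability bounded away from zero, an angle bounded away from both $0$ and $\pi/2$.

The theorems concern the view from an arbitrary location, not from a typical point of the process. They say nothing about the nearest neighbour distance distribution $G$. The proofs also use compactness, and give no explicit value for the dimension $d_0$ in Corollary 4.1.
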